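\documentclass[11pt]{article}

\title{Notes about the set-valued Fenchel--Moreau theorem\\ without local convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section} \numberwithin{theorem}{section}

\newcommand{\cb}[1]{\left\{ #1 \right\}}
\newcommand{\bs}{\backslash}
\newcommand{\pend}{\hfill $\square$}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{{\rm dom \,}}
\newcommand{\gr}{{\rm graph \,}}
\newcommand{\cl}{{\rm cl \,}}
\newcommand{\co}{{\rm co \,}}
\newcommand{\rec}{{\rm rec \,}}
\newcommand{\lin}{{\rm lin \,}}
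\newcommand{\sgn}{{\rm sgn \,}}
\newcommand{\idif}{\mathbin{{-}^{\negmedspace\centerdot}}}

\begin{document}
\maketitle

\begin{abstract}
The Fenchel--Moreau theorem for proper and improper set-valued functions on a locally convex
space $X$ is extended from locally convex image spaces $Z$ to arbitrary topological linear
ones, including spaces with trivial dual such as $L^0$. The proper dual variables are
positively homogeneous functions which preserve the residuation of sets instead of their sum.
The known theorem is the special case in which their values are half spaces. Affine
minorants, and in particular linear operators, cannot replace these functions: They are
sufficient for every $Z$ if and only if $X$ carries its weak topology. A second biconjugation
theorem, valid for arbitrary $X$ and $Z$, uses only the dual of $X$ and one fixed vector in
$Z$. Among the proper functions, it reproduces exactly the convex ones which are closed for
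the weak topology on $X$ and the given topology on $Z$.
\end{abstract}

\section{Motivation and bibliographical comments}

Duality for set-valued convex functions rests on half spaces. A function $g$ from a space $X$
into the closed convex subsets of a space $Z$ is described by extended real-valued functions,
one for each continuous linear functional on $Z$, and these are then conjugated. The procedure
breaks down if $Z$ has too few functionals. The space $L^0$ of random variables on $[0,1]$ with
convergence in probability, a natural image space in probability and mathematical finance, has
none except $0$. The same is true for $L^r$ with $0<r<1$.

Hamel \cite{Hamel09} proved a Fenchel--Moreau theorem for proper set-valued functions. Hamel
and Schrage \cite[theorem 5.33]{HamelSchrage} defined the conjugate by means of the residuation
\[
A \idif B = \cb{z \in Z \colon B + z \subseteq A}
\]
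and obtained $g^{**} = g$ for every closed convex $g$, proper or not. The theory has been
developed further in \cite{Schrage}, \cite[section 5]{Survey} and \cite{NamEtAl}, and it has
been extended to quasiconvex functions in \cite{DrapeauHamelKupper} and to evenly convex ones
in \cite{Fajardo}. All these results use functionals on a locally convex space $Z$. For
$Z = L^0$, the biconjugate of \cite{HamelSchrage} only has the values $Z$ and $\emptyset$.

The results we know for spaces without functionals depend on a lattice order. There is a
conjugation theory for single-valued maps into order complete vector lattices, see
\cite{Zowe}, \cite{KoshiKomuro}, \cite{KusraevKutateladze}. Drapeau, Jamneshan and Kupper
\cite{DrapeauJamneshanKupper} treat single-valued maps into the extended $L^0$, and Brannath
and Schachermayer \cite{BrannathSchachermayer} give a bipolar theorem for solid subsets of
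$L^0_+$. General closed convex subsets of $L^0$ are not covered as values by these results.

In this note, we remove the local convexity of $Z$ from the theorem of Hamel and Schrage
without adding any assumption on $g$, on $Z$ or on the ordering cone. To this end, we use the
residuation also in the definition of linearity. Apart from the improper functions of
\cite{HamelSchrage}, our dual variables are positively homogeneous functions $S$ which satisfy
a continuity condition and
\[
S(x - y) = S(x) \idif S(y).
\]
With the formulas for the conjugate and the biconjugate unchanged, one obtains
$g^{**} = \cl\co g$ for every $g$ (theorem \ref{ThmMain}). More precisely, $S(0)$ is a cone, and
one may restrict it to any family of cones which works for the constant functions. For locally
convex $Z$ the half spaces form such a family, and this choice gives back
\cite[theorem 5.33]{HamelSchrage}.

A second result goes towards fewer dual variables. For a fixed vector $e \in Z$, consider the
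formula
\begin{equation}
\label{EqIntro}
g(x) = \bigcap_{x^* \in X^*} \Big[ x^*(x)e + \cl\co \bigcup_{y \in X}\big(g(y) - x^*(y)e\big) \Big].
\end{equation}
It belongs to the tradition of conjugates with operators as dual variables (see
\cite{TaninoSawaragi}), but all operators have their range in one line. We prove that a proper
function satisfies \eqref{EqIntro} for some $e$ if and only if its graph is convex and closed
for the weak topology on $X$ and the given topology on $Z$ (theorem \ref{ThmOneDirection}).
Neither space has to be locally convex. In particular, \eqref{EqIntro} applies to every proper
closed convex function on $\R^n$, whatever $Z$ is.

Finally, we determine when the smaller sets of dual variables suffice for all proper closed
convex functions on a locally convex space $X$. If $Z$ is complete and metrizable, formula
\eqref{EqIntro} does so if and only if $Z$ is locally convex or $X$ carries its weak topology
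(theorem \ref{ThmFunctionals}). Admitting all linear operators, or even all affine set-valued
functions, does not repair this: They suffice for every $Z$ only if $X$ carries its weak
topology (theorem \ref{ThmAffine}), and they already fail for $X = \ell^\infty$, $Z = L^0$.
Thus, additivity of the dual variables has to be given up in theorem \ref{ThmMain}.

The two biconjugation theorems have elementary proofs, which borrow from Dieudonn\'e's
closedness criterion \cite{Dieudonne} and from the Hahn--Banach--Kantorovich theorem. The
negative results rely on theorems of Kalton and Drewnowski, which are stated in the appendix.

\section{A basic result about closed convex sets}

All linear spaces are real, and topological linear spaces are separated unless a topology is
introduced explicitly. Let $E$ be such a space and $G \subseteq E$ a nonempty closed convex
set. Its recession cone and its lineality space are
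\[
\rec G = \cb{d \in E \colon G + d \subseteq G}, \qquad \lin G = \rec G \cap (-\rec G).
\]
Parts (a) and (b) of the following theorem are standard, and (c) is a case of the criterion in
\cite{Dieudonne}. We include the proofs since it matters that no functional on $E$ is used.
Part (d) will take the place of the separation theorem.

\begin{theorem}
\label{ThmBasic} Let $G \subseteq E$ be nonempty, closed and convex.
\\
(a) The set $\rec G$ is a closed convex cone. It contains the limit of each convergent net
$(t_iw_i)$ with $w_i \in G$ and $0 < t_i \to 0$.
\\
(b) If $0 \notin G$, then $D = \cb{tw \colon t > 0, \, w \in G} \cup \rec G$ is a closed convex
cone with $D \cap (-D) = \lin G$.
\\
(c) If $H \subseteq E$ is a finite dimensional subspace with $H \cap \rec G \subseteq \lin G$,
then $G + H$ is closed.
\\
(d) Let $0 \notin G$, let $F \subseteq E$ be a finite dimensional subspace and
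$d \in F \bs \lin G$. Then $\R d$ has a linear complement $H$ in $F$ such that
$0 \notin \cl(G + H)$.
\end{theorem}

{\sc Proof.} (a) The set $\rec G = \bigcap_{w \in G}(G - w)$ is closed and convex, contains $0$
and is stable under addition. Hence it is a cone. If $t_iw_i \to d$ and $w \in G$, then
$w + d = \lim\,[(1-t_i)w + t_iw_i] \in G$.

(b) We show that $D$ is the closure of the convex cone $\cb{tw \colon t>0, \, w \in G}$. Each
$d \in \rec G$ is the limit of $\frac{1}{n}(w + nd)$ with $w \in G$. Conversely, let
$t_iw_i \to d$. Passing to a subnet we may assume $t_i \to t \in [0, +\infty]$. The case
$t = +\infty$ gives $w_i \to 0$, which is impossible. If $t = 0$, then $d \in \rec G$ by (a),
and otherwise $d \in tG$.

Next, take $w \in G$ and assume $-w \in D$. If $-w \in \rec G$, then $0 = w - w \in G$. If
$-w = tw'$ with $t>0$ and $w' \in G$, then $0 \in G$ by convexity. Both are excluded, so
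$D \cap (-D)$ contains no positive multiple of an element of $G$. This gives
$D \cap (-D) = \lin G$.

(c) Let $H_1$ be a complement of $H \cap \lin G$ in $H$, equipped with a norm. Then
$G + H = G + H_1$ and $H_1 \cap \rec G = \cb{0}$. Let $w_i + h_i \to w$ with $w_i \in G$,
$h_i \in H_1$. If $\|h_i\| \to \infty$, then a subnet of $h_i/\|h_i\|$ converges to some
$h \in H_1\bs\cb{0}$, and along it $w_i/\|h_i\| \to -h$. By (a), $-h \in \rec G$, a
contradiction. Hence a subnet of $(h_i)$ converges, and $w \in G + H_1$.

(d) Put $L = F \cap \lin G$. By (b), the image of $D \cap F$ in the finite dimensional space
$F/L$ is a closed pointed convex cone. The linear functionals on $F/L$ which are strictly
positive on its non-zero elements form a nonempty open set. Since $d \notin L$, one of them does
not vanish at $d + L$. Consider it as a functional on $F$ and let $H$ be its kernel. Then $H$ is
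a complement of $\R d$ in $F$, and $H \cap D = L$. In particular, $G + H$ is closed by (c). If
$0 \in G + H$, there would be $w \in G \cap H \subseteq L$, and hence $0 = w - w \in G$. \pend

\section{An algebraic approach to linearity}

From now on, $X$ and $Z$ are topological linear spaces with topological duals $X^*$ and $Z^*$,
and $C \subseteq Z$ is a convex cone containing $0$. Local convexity is assumed only where it is
stated.

\subsection{Image spaces}

As in \cite{Hamel09}, \cite{HamelSchrage}, the image space is
\[
\Q = \cb{A \subseteq Z \colon A = \cl\co(A + C)}
\]
with the order $\supseteq$, the addition $A \oplus B = \cl(A + B)$ and the residuation
$A \idif B = \bigcap_{b \in B}(A - b)$. An intersection over an empty index set is $Z$. Suprema
in $\Q$ are intersections, and infima are closed convex hulls of unions.

For $g \colon X \to \Q$ and $M \subseteq X$ we write
\[
\gr g = \cb{(x,z) \colon z \in g(x)}, \quad \dom g = \cb{x \colon g(x) \neq \emptyset}, \quad
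g(M) = \bigcup_{x \in M} g(x).
\]
The function $g$ is convex, closed or sublinear if $\gr g$ is convex, closed or a convex cone,
respectively. It is proper if $\dom g \neq \emptyset$ and $Z$ is not among its values. The
function $\cl\co g \colon X \to \Q$ has the graph $\cl\co(\gr g)$. A minorant of $g$ is a
function $h \colon X \to \Q$ with $h(x) \supseteq g(x)$ for all $x \in X$.

Let $\K_C$ be the family of all closed convex cones $K$ with $C \subseteq K \subseteq Z$. For
$\K \subseteq \K_C$ and a nonempty set $A \subseteq Z$ we put
\[
[A]_\K = \bigcap\cb{v + K \colon v \in Z, \; K \in \K, \; A \subseteq v + K},
\]
and $[\emptyset]_\K = \emptyset$. We call $\K$ separating if $[A]_\K = A$ for all $A \in \Q$.
If $Z$ is locally convex, then the half spaces
$H(z^*) = \cb{z \in Z \colon z^*(z) \leq 0}$, $z^* \in Z^*\bs\cb{0}$, which include $C$ form a
separating family.

\begin{proposition}
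\label{PropSeparating} The family $\K_C$ is separating.
\end{proposition}

{\sc Proof.} Let $A \in \Q$, $a \in A$ and $z_0 \notin A$. Since $A$ is closed, the open segment
between $z_0$ and $a$ contains a point $v \notin A$. Let $K$ be the cone $D$ of theorem
\ref{ThmBasic} (b) for $G = A - v$. Then $C \subseteq \rec A \subseteq K$ and
$A \subseteq v + K$. The vector $z_0 - v$ is a positive multiple of $v - a$. If it belonged to
$K$, then $v - a \in K \cap (-K) = \lin A$, which gives $v \in A$. Hence $z_0 \notin v + K$.
\pend

\subsection{Residually linear functions}

A map between linear spaces preserves sums if and only if it preserves differences. For maps
into $\Q$ the two properties are different, and we choose the second one.

\begin{definition}
\label{DefResLin} A function $S \colon X \to \Q$ is called residually linear if
\\
(R1) $S(tx) = tS(x)$ for all $t > 0$, $x \in X$,
\\
(R2) $S(x - y) = S(x) \idif S(y)$ for all $x, y \in X$,
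\\
(R3) there are $e \in S(0)$ and a continuous seminorm $p$ on $X$ such that $p(x)e \in S(x)$ for
all $x \in X$.
\end{definition}

\begin{proposition}
\label{PropResLin} Let $S$ be residually linear, $K = S(0)$, and let $e$, $p$ be as in (R3).
\\
(a) $S(x) + S(y) \subseteq S(x+y)$ for all $x, y \in X$, and $S$ is sublinear. Moreover,
$K \in \K_C$, and each value of $S$ is an intersection of translates of $K$.
\\
(b) If $x, u \in X$ and $t \geq p(u)$, then $S(x + u) \subseteq S(x) - te$. The function $S$ is
closed.
\end{proposition}

{\sc Proof.} (a) The inclusion follows from $S(x) = S(x+y) \idif S(y)$, and together with (R1)
it gives sublinearity. By (R2), $K = K \idif K = \rec K \in \K_C$ and
\begin{equation}
\label{EqCut} S(x) = K \idif S(-x) = \bigcap_{w \in S(-x)} (K - w).
\end{equation}

(b) We have $te = p(-u)e + (t - p(u))e \in S(-u) + K \subseteq S(-u)$, hence
$S(x+u) + te \subseteq S(x)$. If a net $(x_i, z_i)$ in $\gr S$ converges to $(x,z)$ and $t>0$,
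then eventually $z_i + te \in S(x)$. Since $S(x)$ is closed, we get $z + te \in S(x)$ for all
$t > 0$ and then $z \in S(x)$. \pend

\medskip If $K$ is a half space, one obtains precisely the conlinear functions of
\cite{Hamel09}, \cite{HamelSchrage}.

\begin{proposition}
\label{PropHalfSpace} Let $z^* \in Z^*\bs\cb{0}$ with $C \subseteq H(z^*)$. The residually
linear functions $S$ with $S(0) = H(z^*)$ are the functions
\[
S_{(x^*,z^*)}(x) = \cb{z \in Z \colon x^*(x) + z^*(z) \leq 0}, \qquad x^* \in X^*.
\]
\end{proposition}

{\sc Proof.} Let $S$ be residually linear with $S(0) = H(z^*)$. By \eqref{EqCut},
$S(x) = \cb{z \colon f(x) + z^*(z) \leq 0}$ where $f(x) = \sup_{w \in S(-x)} z^*(w)$. This
number is finite since $S(x)$ and $S(-x)$ are nonempty. For a function of this form, (R1) and
(R2) say that $f(tx) = tf(x)$ for $t>0$ and $f(x-y) = f(x) - f(y)$, i.e. that $f$ is linear.
From (R3) we get $f \leq -z^*(e)p$, so $f$ is continuous. Conversely, $S_{(x^*,z^*)}$ satisfies
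(R3) with $p = |x^*|$ and any $e$ with $z^*(e) = -1$. \pend

\begin{example}
Let $X = \R$, let $Z$ be the Banach space of continuous functions on $[-1,1]$ and $C$ its
positive cone. Put
\[
S(x) = \cb{z \in Z \colon z(s) \geq x \, \sgn s \; \text{for all} \; s \neq 0}.
\]
Since $\inf_{z \in S(x)} z(s) = x \, \sgn s$ for $s \neq 0$, the function $S$ is residually
linear. It is not additive: Each $z \in S(1) \oplus S(-1)$ satisfies $z(0) \geq 2$, whereas
$S(0) = C$.
\end{example}

\begin{remark}
\label{RemCuts} The example reflects the general situation. By \eqref{EqCut}, $S(x)$ is the set
of upper bounds of $-S(-x)$ for the order generated by $K$. Thus, it is a Dedekind cut in the
directed Archimedean space $(K-K)/(K \cap (-K))$, and on such cuts $\idif$ is the ordinary
difference. A residually linear function can therefore be read as a linear operator from $X$
into the Dedekind completion of this space. We will not need this description.
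\end{remark}

\subsection{A sandwich theorem}

In view of remark \ref{RemCuts}, the next result is related to the Hahn--Banach--Kantorovich
theorem (see \cite{KusraevKutateladze}), and the maximality argument in its proof is modeled on
the classical one.

\begin{theorem}
\label{ThmSandwich} Let $g \colon X \to \Q$ be convex, $K \in \K_C$, and let
$U = \cb{x \in X \colon p(x) < 1}$ for a continuous seminorm $p$. If
$\emptyset \neq g(U) \subseteq K$, then $g$ has a residually linear minorant $S$ with
$S(0) = K$.
\end{theorem}

{\sc Proof.} Choose $x_1 \in U$ and $e \in g(x_1) \subseteq K$, and put
$\delta = 1 - p(x_1) > 0$ and $q = p/\delta$. Let $(x,z) \in \gr g$ and $s \geq q(x)$. Then
$p(x + sx_1) \leq s\delta + s(1-\delta) < 1 + s$. By convexity,
\[
\frac{z + se}{1+s} \in g\Big(\frac{x + sx_1}{1+s}\Big) \subseteq K.
\]
Since $K$ is a cone containing $e$, this implies
\begin{equation}
\label{EqLipschitz}
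\forall (x,z) \in \gr g, \; \forall t \geq 0, \; \forall s \geq q(tx) \colon \quad tz + se \in K.
\end{equation}
The set
\[
H_0 = \cb{t(x,z) + (u, se) + (0,k) \colon t \geq 0, \; (x,z) \in \gr g, \; u \in X, \;
s \geq q(u), \; k \in K}
\]
is a convex cone in $X \times Z$, and $\cb{z \colon (0,z) \in H_0} = K$ by \eqref{EqLipschitz}.
Zorn's lemma provides a convex cone $H \supseteq H_0$ which is maximal subject to
$\cb{z \colon (0,z) \in H} = K$. Define $S(x) = \cb{z \in Z \colon (x,z) \in H}$. Then
$S(0) = K$, (R1) holds, and for all $x, y \in X$
\begin{equation}
\label{EqSubadd} g(x) \subseteq S(x), \qquad q(x)e \in S(x), \qquad S(x) + S(y) \subseteq S(x+y).
\end{equation}

We claim that
\begin{equation}
\label{EqOdd} \forall x \in X \colon \quad S(-x) = \cb{z \in Z \colon z + S(x) \subseteq K}.
\end{equation}
The inclusion $\subseteq$ follows from \eqref{EqSubadd}. Conversely, let $z + S(x) \subseteq K$
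and consider the convex cone $H' = H + \R_+(-x,z)$. If $(0,w) \in H'$, then $w = w' + tz$ with
$t \geq 0$ and $w' \in S(tx)$. For $t = 0$ this means $w \in K$, and for $t>0$ we get
$w \in t(S(x) + z) \subseteq K$. By maximality, $H' = H$, hence $z \in S(-x)$. This proves
\eqref{EqOdd}. In particular, each value of $S$ is an intersection of translates of $K$, so $S$
maps into $\Q$.

It remains to verify (R2). The inclusion $S(x-y) \subseteq S(x) \idif S(y)$ follows from
\eqref{EqSubadd}. Let $z + S(y) \subseteq S(x)$ and $w \in S(y-x)$. Then
$z + w + S(y) \subseteq S(y)$, and therefore $q(y)e + n(z+w) \in S(y)$ for all $n \geq 1$. Adding
$q(y)e \in S(-y)$ and dividing by $n$ we obtain
\[
\tfrac{2}{n}\,q(y)e + z + w \in K.
\]
Since $K$ is closed, $z + w \in K$. Thus $z + S(y-x) \subseteq K$, and \eqref{EqOdd} gives
$z \in S(x-y)$. \pend

\section{Legendre--Fenchel conjugation}

\subsection{Closed convex functions}

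For $x^* \in X^*$ and $r \in \R$, let $I_{(x^*,r)}(x) = Z$ if $x^*(x) \leq r$ and
$I_{(x^*,r)}(x) = \emptyset$ otherwise. These are the improper conaffine functions of
\cite{HamelSchrage}. For $\K \subseteq \K_C$, let $\mathcal S_\K$ consist of all functions
$I_{(x^*,r)}$ and all residually linear functions $S$ with $S(0) \in \K$.

\begin{definition}
\label{DefConjugate} The conjugate $g^* \colon \mathcal S_\K \to \Q$ and the biconjugate
$g^{**}_\K \colon X \to \Q$ of a function $g \colon X \to \Q$ are given by
\[
g^*(S) = \bigcap_{x \in X}\big(S(x) \idif g(x)\big), \qquad
g^{**}_\K(x) = \bigcap_{S \in \mathcal S_\K}\big(S(x) \idif g^*(S)\big).
\]
For $\K = \K_C$ we write $g^{**}$.
\end{definition}

A vector $w$ belongs to $g^*(S)$ if and only if $x \mapsto S(x) - w$ is a minorant of $g$, and
\begin{equation}
\label{EqMinorants}
g^{**}_\K(x) = \bigcap\cb{S(x) - w \colon S \in \mathcal S_\K, \; w \in g^*(S)}.
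\end{equation}
All elements of $\mathcal S_\K$ are closed and convex. Hence $g$ and $\cl\co g$ have the same
conjugate, and it is enough to compute biconjugates of convex functions.

\begin{theorem}
\label{ThmFormula} Let $X$ be locally convex, $\K \subseteq \K_C$, and let $g \colon X \to \Q$
be convex. Then
\[
\forall x \in X \colon \quad g^{**}_\K(x) = \bigcap_{U} \, [g(x + U)]_\K
\]
where $U$ runs through the neighborhoods of $0 \in X$.
\end{theorem}

{\sc Proof.} Let $z$ belong to the right hand side, $S \in \mathcal S_\K$ and $w \in g^*(S)$. By
\eqref{EqMinorants}, we have to show $z + w \in S(x)$. If $S = I_{(x^*,r)}$ and $x^*(x) > r$,
then $g(x+U) = \emptyset$ for some $U$, which contradicts the choice of $z$. So $S(x) = Z$ for
this type of $S$. If $S$ is residually linear with $e$, $p$ as in (R3), take $t>0$ and
$U = \cb{u \colon p(u) < t}$. Proposition \ref{PropResLin} gives
\[
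g(x + U) \subseteq S(x) - w - te,
\]
and the set on the right is an intersection of translates of $S(0) \in \K$. Therefore, it
contains $z$. Letting $t \to 0$ we get $z + w \in S(x)$.

For the converse inclusion, it suffices to consider $U = \cb{u \colon p(u) < 1}$ with a
continuous seminorm $p$. Assume first that $g(x+U) = \emptyset$. Then the convex set $\dom g$
does not meet the open convex set $x + U$, so there are $x^* \in X^*$ and $r < x^*(x)$ with
$x^* \leq r$ on $\dom g$. Hence $0 \in g^*(I_{(x^*,r)})$ and $g^{**}_\K(x) = \emptyset$.

Now, let $\emptyset \neq g(x+U) \subseteq v + K$ with $v \in Z$, $K \in \K$. Theorem
\ref{ThmSandwich}, applied to $u \mapsto g(x+u) - v$, produces a residually linear $S$ with
$S(0) = K$ and $g(y) - v \subseteq S(y-x)$ for all $y \in X$. It follows that
$g(y) + S(x) - v \subseteq S(y)$ for all $y \in X$, i.e. $S(x) - v \subseteq g^*(S)$. Using (R2)
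we conclude
\[
g^{**}_\K(x) \subseteq S(x) \idif \big(S(x) - v\big) = v + S(0) = v + K.
\]
Hence $g^{**}_\K(x) \subseteq [g(x+U)]_\K$. \pend

\medskip We can now state the main result.

\begin{theorem}
\label{ThmMain} Let $X$ be a locally convex space and $Z$ an arbitrary topological linear
space. Then
\[
g^{**} = \cl\co g
\]
for every function $g \colon X \to \Q$. In particular, $g^{**} = g$ if and only if $g$ is closed
and convex. More generally, the following statements are equivalent for $\K \subseteq \K_C$:
\\
(a) $g^{**}_\K = \cl\co g$ for every $g \colon X \to \Q$,
\\
(b) $g^{**}_\K = g$ for every constant $g \colon X \to \Q$,
\\
(c) $\K$ is separating.
\end{theorem}

{\sc Proof.} Clearly, (a) implies (b), and (b) implies (c) by theorem \ref{ThmFormula}. Assume
(c). In order to prove (a), we may suppose that $g$ is closed and convex. For a convex
neighborhood $U$ of $0$, the set $g(x+U)$ is convex and stable under addition of $C$. Its
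closure thus belongs to $\Q$, and (c) gives $[g(x+U)]_\K = \cl g(x+U)$. By theorem
\ref{ThmFormula},
\[
g^{**}_\K(x) = \bigcap_U \cl g(x+U) = \cb{z \in Z \colon (x,z) \in \cl(\gr g)} = g(x).
\]
This proves (a). The first assertion now follows from proposition \ref{PropSeparating}. \pend

\begin{remark}
Let $Z$ be locally convex and $\K$ the family of half spaces $H(z^*) \supseteq C$. By proposition
\ref{PropHalfSpace}, the conaffine functions of \cite{HamelSchrage} are the functions
$x \mapsto S(x) + v$ with $S \in \mathcal S_\K$ and $v \in Z$. Such a translation does not
change the set $S(x) \idif g^*(S)$. Hence $g^{**}_\K$ is the biconjugate of \cite{HamelSchrage},
and \cite[theorem 5.33]{HamelSchrage} is contained in the implication (c)$\Rightarrow$(a).
\end{remark}

\subsection{Conjugates along one direction}

In this subsection, $X$ is again an arbitrary topological linear space. Following
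\cite{Hamel09}, we define a negative conjugate by an infimum, but we replace the variable $z^*$
by a fixed vector.

\begin{definition}
For $g \colon X \to \Q$, $e \in Z$, $x^* \in X^*$ and $x \in X$, put
\[
(-g^*_e)(x^*) = \cl\co\bigcup_{y \in X}\big(g(y) - x^*(y)e\big), \qquad
g^{**}_e(x) = \bigcap_{x^* \in X^*}\big[x^*(x)e + (-g^*_e)(x^*)\big].
\]
The function $g$ is called $\sigma$-closed if $\gr g$ is closed for the product of the weak
topology $\sigma(X,X^*)$ and the given topology of $Z$.
\end{definition}

The function $g^{**}_e$ is the supremum of all minorants of $g$ of the form
$x \mapsto x^*(x)e + A$ with $x^* \in X^*$ and $A \in \Q$.

\begin{theorem}
\label{ThmOneDirection} The following statements are equivalent for a proper function
$g \colon X \to \Q$:
\\
(a) $g$ is convex and $\sigma$-closed,
\\
(b) $g = g^{**}_e$ for some $e \in Z$.

In this case, $g = g^{**}_e$ holds for every $e \in Z$ with $(0,e) \notin \lin(\gr g)$.
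\end{theorem}

{\sc Proof.} The functions $x \mapsto x^*(x)e + A$ are convex and $\sigma$-closed, so (b)
implies (a). Assume (a). Since $g$ has a value different from $\emptyset$ and $Z$, there is $e$
with $(0,e) \notin \lin(\gr g)$. Fix any such $e$ and a point $(x_0,z_0) \notin \gr g$. We have
to show $z_0 \notin g^{**}_e(x_0)$.

There are $(x_1,z_1) \in \gr g$ and $s \in \cb{-1,1}$ with $(x_1, z_1 + se) \notin \gr g$. Each
of the two points outside $\gr g$ has a product neighborhood which misses $\gr g$ and whose
first factor is defined by finitely many elements of $X^*$. Collect all these functionals in a
map $P \colon X \to \R^n$. Then neither $(Px_0, z_0)$ nor $(Px_1, z_1 + se)$ belongs to the
closed convex set
\[
G = \cl\cb{(Px,z) \colon (x,z) \in \gr g} \subseteq \R^n \times Z.
\]
Since $(Px_1,z_1) \in G$, we have $(0,e) \notin \lin G$.

Apply theorem \ref{ThmBasic} (d) to $G - (Px_0,z_0)$, $F = \R^n \times \R e$ and $d = (0,e)$. The
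resulting complement has the form $H = \cb{(u, \lambda(u)e) \colon u \in \R^n}$ with a linear
functional $\lambda$ on $\R^n$, and $(Px_0,z_0) \notin M = \cl(G+H)$. Put
$x^* = \lambda \circ P$ and $A = \cb{z \in Z \colon (0,z) \in M}$. Since $M + H = M$, we have
\[
(Px,z) \in M \quad \Longleftrightarrow \quad z - x^*(x)e \in A.
\]
Thus, the closed convex set $A$ includes $(-g^*_e)(x^*)$ and does not contain $z_0 - x^*(x_0)e$.
\pend

\begin{remark}
If $g$ is convex and $\sigma$-closed and has the value $Z$, then
$\cb{0} \times Z \subseteq \rec(\gr g)$ by theorem \ref{ThmBasic} (a). Hence $g = Z$ on $\dom g$,
and $\dom g = \cb{x \colon 0 \in g(x)}$ is convex and weakly closed. Therefore, each improper
$\sigma$-closed convex function is the supremum of its minorants $I_{(x^*,r)}$.
\end{remark}

\begin{example}
Let $X = \R^n$, $Z = L^0$ and $C = L^0_+$, and let $\one$ be the constant function with value
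$1$. The cone $\R\one + C$ is dense in $Z$. Hence $(0,\one) \notin \lin(\gr g)$ for each proper
closed convex function $g$, and all these functions satisfy \eqref{EqIntro} with the same vector
$e = \one$.
\end{example}

\section{Smaller sets of dual variables}

Throughout this section, $X$ is locally convex. We say that $X$ is weak if its topology is
$\sigma(X,X^*)$. A normed space is weak if and only if it is finite dimensional. The following
standard fact is the only information about $X$ which enters the counterexamples in theorems
\ref{ThmFunctionals} and \ref{ThmAffine}.

\begin{proposition}
\label{PropBiorth} If $X$ is not weak, then there are sequences $(x_n)$ in $X$ and $(x^*_n)$ in
$X^*$ such that $x^*_m(x_n) = \delta_{mn}$ and $p(x) = \sup_n |x^*_n(x)|$ is a continuous
seminorm.
\end{proposition}

{\sc Proof.} A continuous seminorm whose kernel has finite codimension is weakly continuous.
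Hence there is a continuous seminorm $q$ whose kernel $N$ has infinite codimension. Assume that
$n \geq 0$ biorthogonal pairs with $|x^*_i| \leq q$ have been chosen. The common kernel of
$x^*_1, \ldots, x^*_n$ contains some $x \notin N$, and applying the $x^*_i$ one sees that
$x \notin N + {\rm span}\cb{x_1, \ldots, x_n}$. The Hahn--Banach theorem in the normed space
$X/N$ gives $x^*_{n+1}$ with $|x^*_{n+1}| \leq q$ which vanishes at $x_1, \ldots, x_n$, but not
at $x$. Put $x_{n+1} = x/x^*_{n+1}(x)$. \pend

\subsection{Linear functionals}

An F-space is a complete metrizable topological linear space.

\begin{theorem}
\label{ThmFunctionals} Let $Z$ be an F-space and $C = \cb{0}$. The following statements are
equivalent:
\\
(a) $X$ is weak or $Z$ is locally convex,
\\
(b) each proper closed convex $g \colon X \to \Q$ satisfies $g = g^{**}_e$ for some $e \in Z$,
\\
(c) each proper closed convex $g \colon X \to \Q$ satisfies $g = \sup_{e \in Z} g^{**}_e$.
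\end{theorem}

{\sc Proof.} Under (a), closed convex functions are $\sigma$-closed. This is trivial if $X$ is
weak, and otherwise it holds since closed convex subsets of the locally convex space
$X \times Z$ are weakly closed. So (b) follows from theorem \ref{ThmOneDirection}, and (b)
implies (c).

Assume that (a) fails, and let $(V_n)$ be a neighborhood base of $0 \in Z$. There are a
neighborhood $V$ of $0$ and finite sets $F_n \subseteq V_n$ with $\co F_n \not\subseteq V$ for
all $n$. The closed span $Z_0$ of these sets is a separable F-space which is not locally convex.
By theorem \ref{ThmKalton} (a), there is a continuous linear functional $\varphi$ on a closed
subspace of $Z_0$ without continuous linear extension to $Z_0$. Let $N = \ker \varphi$ and
$\varphi(z_0) = 1$. Then each element of $Z_0^*$ which vanishes on $N$ also vanishes at $z_0$,
since otherwise a multiple of it would extend $\varphi$.

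Let $|\cdot|$ be an F-norm defining the topology of $Z$, with $|tz| \leq |z|$ for $|t| \leq 1$.
Choose a sequence $(z_n)_{n \geq 1}$ with dense span in $Z_0$ and $\sum_n |z_n| < \infty$. With
the notation of proposition \ref{PropBiorth}, put $Jx = \sum_{n \geq 1} x^*_n(x)z_n$. We have
$|Jx| \leq \sum_n |p(x)z_n| < \infty$, and this bound tends to $0$ with $p(x)$ by dominated
convergence. So $J \colon X \to Z_0$ is linear and continuous, and it has dense range since
$Jx_n = z_n$. The function $g(x) = Jx + N$ is proper, closed and convex, and
$z_0 \notin g(0)$.

Take $x^* \in X^*$ and $e \in Z$. The set $(-g^*_e)(x^*)$ includes the closed subspace
$M = \cl(J(\ker x^*) + N)$ of $Z_0$. Write $X = \ker x^* + \R x'$. Then $M + \R Jx'$ is closed
and dense in $Z_0$. Hence $M$ is $Z_0$ or a closed hyperplane of $Z_0$ including $N$, and in
both cases $z_0 \in M$. It follows that $z_0 \in g^{**}_e(0)$ for all $e \in Z$, so (c) fails.
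\pend

\begin{remark}
The same theorem of Kalton explains why $X$ is assumed to be locally convex in theorem
\ref{ThmMain}. An F-space which is not locally convex has a closed subspace which is not weakly
closed. The indicator function of this subspace is a counterexample with $Z = \R$, $C = \R_+$.
\end{remark}

\subsection{Operators and affine functions}

The function $g$ in the last proof is itself given by an operator. One may therefore hope that
operators, or additive set-valued functions, can replace the residually linear ones. We call
$a \colon X \to \Q$ affine if
\[
\forall t \in (0,1), \; \forall x, y \in X \colon \quad a(tx + (1-t)y) = ta(x) \oplus (1-t)a(y).
\]
No continuity is required. This class contains the functions $x \mapsto Tx + A$ with a linear
map $T \colon X \to Z$ and $A \in \Q$, the translates of all positively homogeneous additive
functions, and thus all proper conaffine functions of \cite{HamelSchrage}. The counterexamples
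below have domain $X$, so the functions $I_{(x^*,r)}$ are of no help either. We first show that
affine minorants solve an extension problem.

\begin{proposition}
\label{PropExtension} Let $C = \cb{0}$, $p$ a continuous seminorm on $X$, $Y \subseteq X$ a
linear subspace, $J \colon Y \to Z$ linear and
$e \in Z \bs \cl\cb{Jy \colon y \in Y, \, p(y) \leq 1}$. Define $g \colon X \to \Q$ by
\[
\gr g = \cl\cb{(x, Jy + te) \colon x \in X, \; y \in Y, \; t \geq p(x-y)}.
\]
(a) The function $g$ is proper, closed and sublinear, $\dom g = X$, and $-e \notin g(0)$.
\\
(b) Assume that $g$ has an affine minorant $a$ with $-e \notin a(0)$. Then there are a
topological linear space $\hat Z$, a continuous linear map $B \colon Z \to \hat Z$ with dense
range and $Be \neq 0$, and a $p$-continuous linear map $T \colon X \to \hat Z$ such that
$T = BJ$ on $Y$.
\end{proposition}

{\sc Proof.} (a) The graph is a closed convex cone, and $p(x)e \in g(x)$ for all $x \in X$.
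Assume $x_i \to 0$ and $Jy_i + t_ie \to -e$ with $t_i \geq p(x_i - y_i)$. Then eventually
$p(y_i) \leq t_i + 1$, and dividing by $t_i + 1 \geq 1$ we get $J(-y_i/(t_i+1)) \to e$, contrary
to the assumption. Hence $-e \notin g(0)$. Since $g(x) + p(x)e \subseteq g(0)$, no value of $g$
is $Z$.

(b) The set $H = \gr a$ is convex and includes $\gr g$. Let $\tau$ be the product of the topology
generated by $p$ and the topology of $Z$. If $(x,z) \in H$ and $p(x) < \delta$, then
$(-x/\delta, e) \in \gr g$, and a convex combination gives $(z + \delta e)/(1+\delta) \in a(0)$.
If $(0,-e)$ were in the $\tau$-closure of $H$, we would obtain
$\frac{\delta - 1}{\delta + 1}e \in a(0)$ for all $\delta > 0$, hence $-e \in a(0)$. So
$(0,-e)$ is not in this closure.

For $\eps > 0$ and a balanced $\tau$-neighborhood $O$ of zero, put
\[
W(\eps,O) = (\eps H + O) \cap (-\eps H + O).
\]
Since $H$ is convex and contains zero, these sets are balanced, include $O$ and increase with
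$\eps$ and $O$. Moreover, $W(\eps,O) + W(\eps,O) \subseteq W(2\eps, O+O)$. Hence they form a
neighborhood base of zero for a linear topology on $X \times Z$ which is weaker than $\tau$. Let
$\hat Z$ be the quotient by the closure of zero in this topology, $\kappa$ the quotient map, and
\[
Bz = \kappa(0,z), \qquad Tx = -\kappa(x,0).
\]
These maps have the stated continuity properties. As $(0,-e) \notin H + O$ for some $O$, we have
$Be \neq 0$. For $y \in Y$, the line $\R(y,Jy)$ lies in $H$, so $\kappa(y,Jy) = 0$ and
$Ty = BJy$.

Finally, let $x \in X$, $\eps$ and $O$ be given. Since
$0 \in a(0) = \frac{1}{2}a(x/\eps) \oplus \frac{1}{2}a(-x/\eps)$, there are
$z \in \eps a(x/\eps)$ and $z' \in \eps a(-x/\eps)$ with $(0, z+z') \in O$. Then
\[
(x,z) \in \eps H \quad \text{and} \quad (x,z) = -(-x,z') + (0,z+z') \in -\eps H + O.
\]
Thus $(x,0) - (0,-z) \in W(\eps,O)$. This shows that $B$ has dense range. \pend

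\begin{theorem}
\label{ThmAffine} The following statements are equivalent:
\\
(a) $X$ is weak,
\\
(b) for every $Z$ and $C$, each proper closed convex function $g \colon X \to \Q$ is the
supremum of its affine minorants,
\\
(c) for the quasi-Banach space $Z$ of theorem \ref{ThmKalton} (c) and $C = \cb{0}$, each proper
closed sublinear function $g \colon X \to \Q$ with $\dom g = X$ is the supremum of its affine
minorants.
\end{theorem}

{\sc Proof.} Theorem \ref{ThmOneDirection} shows that (a) implies (b), and (c) is a special case
of (b). Assume that $X$ is not weak, and let $Z$, $e$ and $\pi \colon Z \to \ell^1$ be as in
theorem \ref{ThmKalton} (c). By the Aoki--Rolewicz theorem (see \cite{KaltonPeckRoberts}) we may
assume that $\|\cdot\|^\rho$ is subadditive on $Z$ for some $\rho \in (0,1]$, and that
$\|e\| = 1$. We will compare two classical estimates, the logarithmic bound for quasi-linear
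maps (see \cite{KaltonPeckRoberts}) and the lower bound for the projection constant of
$\ell^1_n$ (see \cite{Grunbaum}).

{\em Step 1: Lifting.} By the open mapping theorem, there are $c > 0$ and a map
$\phi \colon \ell^1 \to Z$ with $\pi\phi(u) = u$, $\|\phi(u)\| \leq c\|u\|_1$ and
$\phi(tu) = t\phi(u)$ for $t \in \R$. Since $\ker\pi = \R e$, we have
$\phi(u) + \phi(v) - \phi(u+v) = te$ with $|t| \leq c_1(\|u\|_1 + \|v\|_1)$, where
$c_1 = 3^{1/\rho}c$. Splitting a sum of $2^k$ terms into two halves, we obtain by induction
\[
\sum_{j=1}^{2^k}\phi(v_j) - \phi\Big(\sum_{j=1}^{2^k}v_j\Big) = te \quad \text{with} \quad
|t| \leq c_1k\sum_{j=1}^{2^k}\|v_j\|_1.
\]
Let $u_j$ be the unit vectors of $\ell^1$. It follows that there is a constant $c_2$ such that
\begin{equation}
\label{EqLift}
\Big\|\sum_{j=1}^{2^k}\alpha_j\phi(u_j)\Big\| \leq c_2k\sum_{j=1}^{2^k}|\alpha_j|
\end{equation}
for all $k \geq 1$ and all real $\alpha_j$.

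{\em Step 2: The function.} Index the sequences of proposition \ref{PropBiorth} by the disjoint
union of the finite sets $\Omega_k = \cb{-1,1}^{2^k}$, $k \geq 1$. Identify a finitely supported
function $f$ on this union with $\sum_\omega f(\omega)x_\omega \in X$, so that
$p(f) = \max_\omega |f(\omega)|$. For $1 \leq j \leq 2^k$, let $r_{k,j}(\omega) = \omega_j$ on
$\Omega_k$ and $r_{k,j} = 0$ elsewhere. Then
\[
p\Big(\sum_{k,j}\alpha_{k,j}r_{k,j}\Big) = \max_k\sum_j|\alpha_{k,j}|.
\]
Let $Y$ be the span of all $r_{k,j}$, and define $J \colon Y \to Z$ by
$Jr_{k,j} = \lambda 2^{-k/4}\phi(u_j)$ with $\lambda > 0$. If $p(y) \leq 1$, then \eqref{EqLift}
gives
\[
\|Jy\|^\rho \leq \sum_{k \geq 1}\big(\lambda c_2k2^{-k/4}\big)^\rho.
\]
Fix $\lambda$ such that this sum is at most $\frac{1}{2}$. Then $J$ is $p$-continuous, and
proposition \ref{PropExtension} applies. If (c) holds, the function $g$ defined there has an
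affine minorant $a$ with $-e \notin a(0)$, and we obtain $\hat Z$, $B$ and $T$.

{\em Step 3: Extension of $\pi J$.} The closed subspace $N = \ker B$ does not contain $e$, so it
is finite dimensional. Every closed infinite dimensional subspace of $Z/N$ contains the non-zero
vector $e + N$. Hence $Z/N$ has no basic sequence, because the closed spans of the tails of such
a sequence intersect in $\cb{0}$. By theorem \ref{ThmKalton} (b), $B$ induces an isomorphism from
$Z/N$ onto $B(Z)$. Thus $B(Z)$ is complete and dense, i.e. $B(Z) = \hat Z$.

Let $P$ be a bounded projection on $\ell^1$ with kernel $\pi(N)$. Then $P\pi = RB$ for a
continuous linear map $R \colon \hat Z \to \ell^1$, and $RT = P\pi J$ on $Y$. The map
$\pi J - P\pi J$ is $p$-continuous and of finite rank, so it has a $p$-continuous linear extension
to $X$ by the Hahn--Banach theorem. Adding this extension to $RT$, we get a linear map
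$T_1 \colon X \to \ell^1$ and a constant $M$ with
\[
T_1r_{k,j} = \lambda 2^{-k/4}u_j, \qquad \|T_1x\|_1 \leq Mp(x) \quad \text{for all} \; x \in X.
\]

{\em Step 4: Averaging.} Fix $k$ and put $n = 2^k$. For $\eta \in \Omega_k$, let
$f_\eta(\omega) = \sgn\sum_i\eta_i\omega_i$ on $\Omega_k$ and $f_\eta = 0$ elsewhere. Denote the
average over $\eta \in \Omega_k$ by $\mathbb E$. The substitution
$\eta_i \mapsto \eta_i\omega_i$ and the symmetry in $j$ give
\[
\mathbb E\,\eta_jf_\eta = \frac{\gamma}{n}\,r_{k,j} \quad \text{where} \quad
\gamma = \mathbb E\Big|\sum_{i=1}^n\eta_i\Big| \geq \sqrt{n/3}
\]
by Khintchine's inequality. Since $p(f_\eta) \leq 1$, we conclude
\[
M \geq \mathbb E\sum_{j=1}^n\eta_j(T_1f_\eta)_j = \frac{\gamma}{n}\sum_{j=1}^n(T_1r_{k,j})_j
= \gamma\lambda 2^{-k/4} \geq \frac{\lambda}{\sqrt 3}\,2^{k/4}.
\]
This is impossible for large $k$. Hence (c) fails. \pend

\medskip Kalton's space was used in order to treat all $X$ at once. The same effect occurs in
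familiar spaces.

\begin{proposition}
\label{PropLzero} Let $X = \ell^\infty$, $Z = L^r[0,1]$ with $0 \leq r < 1$, and $C = \cb{0}$.
There is a proper closed sublinear function $g \colon X \to \Q$ with $\dom g = X$ which is not
the supremum of its affine minorants.
\end{proposition}

{\sc Proof.} Let $p$ be the norm of $\ell^\infty$. Identify $L^2[0,1]$ isometrically with a
subspace $Y$ of $\ell^\infty$, let $J \colon Y \to Z$ be the inclusion of $L^2$ and put
$e = 2 \cdot \one$. The unit ball of $L^2$ is closed in $Z$ by Fatou's lemma, so proposition
\ref{PropExtension} applies. It is enough to show that $\hat Z$, $B$, $T$ as in its part (b) do
not exist. Assume they do.

Since $B$ has dense range, $\hat Z$ is separable. It thus has no uncountable uniformly discrete
subset, and hence no subspace isomorphic to $\ell^\infty$. It follows that $Tv_n \to 0$ for
every bounded sequence $(v_n)$ in $\ell^\infty$ with disjoint supports. Otherwise, after passing
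to a subsequence, theorem \ref{ThmDrewnowski} would apply to $(t_n) \mapsto T(\sum_n t_nv_n)$,
the sum being taken coordinatewise.

Let $0 < \delta < 1$, and let $A_1, A_2, \ldots \subseteq [0,1]$ be independent sets of measure
$\delta$. The functions $y_n = \one - \delta^{-1}\one_{A_n}$ are orthogonal in $L^2$ and have a
common norm $c$. Denote their coordinates in $\ell^\infty$ by $y_n(m)$. Bessel's inequality
gives $\sum_n y_n(m)^2 \leq c^2$ for each $m$. Given $\eps > 0$, each $m$ therefore belongs to
at most $c^2/\eps^2$ of the sets $D_n = \cb{m \colon |y_n(m)| > \eps}$. Let $D_{n,j}$ consist of
those $m \in D_n$ which lie in exactly $j$ of the sets $D_1, \ldots, D_n$. For fixed $j$, the
sets $D_{n,j}$ are disjoint, and they are empty for $j > c^2/\eps^2$. Thus $(y_n)$ is the sum of
finitely many bounded sequences with disjoint supports and one sequence of norm at most $\eps$.
Since $\eps$ is arbitrary, $Ty_n \to 0$, which means
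\[
B\one = \lim_{n \to \infty} B(\delta^{-1}\one_{A_n}).
\]
As $r < 1$, any given neighborhood of $0 \in Z$ contains all functions $\delta^{-1}\one_{A_n}$ if
$\delta$ is small enough. Hence $B\one = 0$, which contradicts $Be \neq 0$. \pend

\medskip By theorem \ref{ThmMain}, each counterexample of this subsection coincides with its
biconjugate in the sense of definition \ref{DefConjugate}.

\section{Appendix}

The following results are used only in section 5.

\subsection{F-spaces}

A basic sequence in an F-space is a sequence which is a Schauder basis of its closed span. Parts
(a) and (b) of the next theorem are due to Kalton \cite{Kalton74}, see also \cite{KaltonShapiro}.
Part (c) is the main result of \cite{Kalton95}.

\begin{theorem}
\label{ThmKalton} (a) An F-space is locally convex if every continuous linear functional on every
closed subspace has a continuous linear extension to the whole space.
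\\
(b) An F-space which admits a strictly weaker separated linear topology contains a basic
sequence.
\\
(c) There are a quasi-Banach space $Z$, a vector $e \in Z\bs\cb{0}$ and a continuous linear
surjection $\pi \colon Z \to \ell^1$ with kernel $\R e$ such that every closed infinite
dimensional subspace of $Z$ contains $e$.
\end{theorem}

\subsection{Operators on $\ell^\infty$}

Drewnowski \cite{Drewnowski} extended a theorem of Rosenthal as follows.

\begin{theorem}
\label{ThmDrewnowski} Let $T$ be a continuous linear map from $\ell^\infty$ into a topological
linear space. If the images of all unit vectors lie outside some neighborhood of zero, then there
is an infinite set $M$ of indices such that the restriction of $T$ to $\ell^\infty(M)$ is an
isomorphism onto its range.
\end{theorem}

\end{document}
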